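\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Qad}{Q^{ad}}
\newcommand{\oq}{\overline{q}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Shape optimization for Stokes flow]{Shape optimization for Stokes flow:\\
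a short proof of a priori error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the finite element analysis, due to Fumagalli, Parolini and Verani, of a Stokes shape optimization problem in which one wall is the graph of a small control function. We consider a local optimum at which the pointwise constraint is inactive, the second variation is positive, and the state and adjoint state belong to $H^3\times H^2$. For quartic splines of mesh size $\sigma$ and Taylor--Hood elements of mesh size $h$, we give a short proof that the errors in the state, in the cost and in the $H^2$ norm of the control are $\mathcal O(\sigma^2+h^2)$. The same rate is proved for the control in $H^3$ if the norm bound on the controls is inactive and the meshes are quasi-uniform, or if that bound has a nonzero multiplier. An example shows that the $H^3$ estimate, originally stated for arbitrary partitions, is false without a mesh condition.
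\end{abstract}

\maketitle

\section*{Introduction}

A shape optimization problem whose unknown boundary is a graph can be pulled back to a fixed domain. It then becomes an optimal control problem, with the control in the coefficients of the state equation, and one may ask how fast its discrete minimizers converge. For the Poisson equation, rates were obtained in \cite{EHS} and, by the reference-domain approach, in \cite{KV}. Fumagalli, Parolini and Verani \cite{FPV} carried the method of \cite{KV} over to Stokes flow. Their main result, \cite[Theorem~2.20]{FPV}, states the rate $\mathcal O(\sigma^2+h^2)$ for the control in $H^3$, for the state and for the cost.\footnote{All numbers and comments concerning \cite{FPV} refer to the arXiv version. We have not compared it with the journal version.}

The only proof of this result known to us is the original one. It differentiates the Stokes system twice with respect to the control, proves Lipschitz bounds and finite element estimates for the state, the cost and their first two derivatives, and passes through a semi-discrete problem. In this paper we replace that chain by a single C\'ea-type estimate, applied to the critical point of the Lagrangian. The estimate shows that the discrete cost is uniformly convex near the optimal control $\oq$, and Taylor's formula then gives the rates. No semi-discrete problem, Hadamard formula or higher regularity of the linearized states is needed.

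Our statement, Theorem~\ref{th:main}, differs from the printed one in three respects.
\begin{enumerate}[(1)]
\item We list the $H^3\times H^2$ regularity of the optimal adjoint state among the hypotheses. In \cite{FPV} it is not listed but it is used: the proof needs $\oq\in H^5$, which Theorem~A.6 there deduces from it. On the other hand, we assume regularity at $\oq$ only, whereas \cite{FPV} assumes it for the state and its first two derivatives at every admissible control.
\item The $H^3$ estimate of \cite{FPV} rests on the $H^3$-coercivity of the second variation (Lemma~2.13 there). This cannot hold, since the second variation is bounded on $H^2\times H^2$. In fact, the estimate itself is false for arbitrary partitions (Proposition~\ref{pr:example}). We prove it under the mesh condition \eqref{eq:mesh}, which quasi-uniform meshes satisfy with no relation between $\sigma$ and $h$. The state and cost estimates do not need this condition.
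\item The proof in \cite{FPV} treats the norm bound on the controls as inactive. We allow it to be active, with one exception: we do not prove the $H^3$ estimate when the bound is active with zero multiplier (Remark~\ref{rm:scope}).
\end{enumerate}

The tools are classical. From \cite{KV} and \cite{FPV} we take the setting, the use of the compact embedding $H^2\subset C^1$ to pass from positivity to coercivity, and the idea of reading the regularity of $\oq$ off the optimality condition. Shape derivatives are computed from a Lagrangian in \cite{Cea}, and the advantage of their volume form is analyzed in \cite{HPS}. State and adjoint equations are treated as one Galerkin problem in, e.g., \cite{BR,GKVW}. Discrete stability by compactness is in the spirit of \cite{Schatz}, and localization to a ball is usual in optimal control (see, e.g., \cite{CT}). For the $H^1$ stability of the $L^2$ projection, see \cite{CrT}.

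Section~\ref{sec:problem} introduces the problem, its discretization and the Lagrangian. The error estimates are proved in Section~\ref{sec:estimates}. Appendix~\ref{app:reg} shows that $\oq\in H^5$. Appendix~\ref{app:example}, which is not used in the proof, contains the counterexample.

\section{The optimal control problem}\label{sec:problem}

Let $I=(0,1)$ and $\Omega_0=(0,1)^2$. We write $(\cdot,\cdot)_k$ and $\|\cdot\|_k$ for the scalar product and norm of $H^k(I)$, and omit the subscript for $L^2(I)$ and $L^2(\Omega_0)$. The space $Q=H^2(I)\cap H^1_0(I)$ is compactly embedded in $C^1=C^1(\overline I)$, and $\|v''\|$ is an equivalent norm on it. Given $\varepsilon\in(0,1)$ and $C>0$, the admissible controls are
\[
\Qad=\{q\in H^3(I)\cap H^1_0(I)\colon\ q\le 1-\varepsilon,\ \|q\|_3\le C\}.
\]
The domain $\Omega_q=\{(x,y)\colon x\in I,\ q(x)<y<1\}$ has bottom $\Gamma_q$, top $\Gamma_2$ and vertical sides $\Gamma_1,\Gamma_3$. With $\alpha>0$, $\beta\ge0$ and $\overline V\in\mathbb R$, the problem of \cite{FPV} is to minimize
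\[
\int_{\Omega_q}|\nabla\bu|^2+\alpha\|q''\|^2+\beta\Big(\int_Iq-\overline V\Big)^2
\]
over $\Qad$, subject to
\begin{gather*}
\eta\bu-\dive(\nu\nabla\bu)+\nabla p=\bff,\qquad \dive\bu=0\qquad\text{in }\Omega_q,\\
\bu=\mathbf 0\text{ on }\Gamma_q,\qquad \nu\partial_{\bn}\bu-p\bn=\bg_N\text{ on }\Gamma_1,\qquad
\partial_{\bn}u_1=u_2=0\text{ on }\Gamma_2,\qquad \bu=\bg_D\text{ on }\Gamma_3.
\end{gather*}
The data $\eta,\nu,\bff$ are of class $C^2$, with $\nu\ge\nu_0>0$ and $\eta\ge0$ on all admissible domains. We assume that $\bg_N\in[H^{-1/2}(\Gamma_1)]^2$, and we fix a lifting $\bg\in[H^3(\Omega_0)]^2$ of the Dirichlet conditions.

\subsection{Domain transformation}

The map $T_q(x,y)=(x,\,y+(1-y)q(x))$ takes $\Omega_0$ onto $\Omega_q$. Composition with $T_q$ is denoted by a superscript $q$. Set
\[
V=\{\bphi\in[H^1(\Omega_0)]^2\colon \bphi=\mathbf 0\text{ on }\Gamma_0\cup\Gamma_3,\ \varphi_2=0\text{ on }\Gamma_2\},\qquad P=L^2(\Omega_0).
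\]
The change of variables produces the matrix and the forms
\begin{align*}
A_q&=\begin{pmatrix}1-q&-(1-y)q'\\-(1-y)q'&\big(1+(1-y)^2(q')^2\big)/(1-q)\end{pmatrix},\\
a(q)(\bw,\bphi)&=\big((1-q)\eta^q\bw,\bphi\big)+(\nu^q\nabla\bw A_q,\nabla\bphi),\\
b(q)(\bphi,\pi)&=-\big(\pi,\ \dive\bphi-q\,\partial_x\varphi_1-(1-y)q'\,\partial_y\varphi_1\big),\\
F(q)(\bphi)&=\big((1-q)\bff^q,\bphi\big)+\langle\bg_N,\bphi\rangle_{\Gamma_1}.
\end{align*}
From now on $\bu\in V$, and $\bw=\bu+\bg$ is the full velocity. The state $S(q)=(\bu,p)\in V\times P$ solves
\begin{equation}\label{eq:state}
a(q)(\bw,\bphi)+b(q)(\bphi,p)+b(q)(\bw,\pi)=F(q)(\bphi)\qquad\forall(\bphi,\pi)\in V\times P,
\end{equation}
and the optimization problem becomes
\begin{equation}\label{eq:min}
\min_{q\in\Qad}j(q),\qquad j(q)=(\nabla\bw A_q,\nabla\bw)+\alpha\|q''\|^2+\beta\Big(\int_Iq-\overline V\Big)^2.
\end{equation}

\subsection{Discretization and well-posedness}\label{sec:wp}

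Let $\{\mathcal T_h\}$ be a shape-regular family of triangulations of $\Omega_0$. The diameter of a triangle $K$ is $h_K$, and $h$, $h_{\min}$ are the largest and the smallest diameter. Let $V_h\times P_h\subset V\times P$ be the continuous $\mathbb P_2$--$\mathbb P_1$ (Taylor--Hood) spaces. Replacing $V\times P$ by $V_h\times P_h$ in \eqref{eq:state} and \eqref{eq:min} defines $S_h$ and $j_h$. \emph{The value $h=0$ will stand for the continuous problem.}

Given a partition $\{I_i\}$ of $I$ with $\sigma=\max_i|I_i|$, let $Q_\sigma$ be the space of piecewise quartic functions in $H^3(I)\cap H^1_0(I)$. The discrete problem of \cite{FPV} is
\begin{equation}\label{eq:minh}
\min_{q\in\Qad\cap Q_\sigma}j_h(q).
\end{equation}
Constants $c$ may depend on the data, on $\oq$ and on the constants in the mesh assumptions, but not on $\sigma$ or $h$. Standard interpolation and inverse estimates are used freely (see \cite{BS}).

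As in \cite[Section~1.2 and Proposition~2.14]{FPV}, we start from the classical stability of these spaces on the square \cite{GR},
\[
\sup_{\bphi\in V_h\setminus\{0\}}\frac{b(0)(\bphi,\pi)}{\|\nabla\bphi\|}\ge\widehat\beta\,\|\pi\|\qquad\forall\pi\in P_h,\ h\ge0,
\]
and we take $C<\widehat\beta$. For $q\in\Qad$ we have $q^2+(q')^2\le\|q'\|^2+\|q''\|^2\le C^2$ pointwise, so $b(q)$ satisfies the same inequality with constant $\widehat\beta-C$. Moreover, $A_q$ is positive definite, bounded and of determinant one, so $a(q)$ is uniformly coercive on $V$. Both properties persist, with smaller constants, on a bounded convex open neighbourhood $\cU$ of $\Qad$ in $C^1$, on which $q\le1-\varepsilon/2$. By Brezzi's theorem \cite{Brezzi}, the Stokes operator on $V_h\times P_h$ has an inverse that is bounded uniformly in $q\in\cU$ and $h\ge0$.

\subsection{Optimality conditions}

Let $X=(V\times P)^2$ and $X_h=(V_h\times P_h)^2$. For $q\in\cU$ and $Y=(\bu,p,\bz,s)\in X$, define the Lagrangian
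\[
L(q,Y)=(\nabla\bw A_q,\nabla\bw)+\beta\Big(\int_Iq-\overline V\Big)^2-a(q)(\bw,\bz)-b(q)(\bz,p)-b(q)(\bw,s)+F(q)(\bz).
\]

\begin{remark}[Structure of $L$]\label{rm:structure}
Apart from the volume penalty and the term $\langle\bg_N,\bz\rangle_{\Gamma_1}$, the Lagrangian is the integral over $\Omega_0$ of a density $\Lambda$. This density is a polynomial of degree two in
\[
\cD Y=(\bu,\nabla\bu,p,\bz,\nabla\bz,s),
\]
whose coefficients are polynomials in
\begin{equation}\label{eq:list}
y,\quad q,\quad q',\quad (1-q)^{-1},\quad \eta^q,\quad\nu^q,\quad\bff^q,\quad\bg,\quad\nabla\bg.
\end{equation}
The coefficients and their first two derivatives with respect to the values $(q,q')$ are bounded and uniformly continuous. Hence $L$ is of class $C^2$ on $\cU\times X$, with derivatives bounded on bounded sets. Also, $L_Y(q,Y)=B(q)Y-\ell(q)$, where $B(q)\colon X\to X'$ and $\ell(q)\in X'$ are $C^2$ functions of $q$.
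\end{remark}

The equation $L_Y(q,Y)=0$ on $X_h$ consists of the state equation and the adjoint equation
\begin{equation}\label{eq:adjoint}
a(q)(\bphi,\bz)+b(q)(\bphi,s)+b(q)(\bz,\pi)=2(\nabla\bw A_q,\nabla\bphi)\qquad\forall(\bphi,\pi)\in V_h\times P_h.
\end{equation}
Thus inverting $B(q)$ on $X_h$ amounts to two successive Stokes problems, and the Galerkin solution operator $G_h(q)\colon X'\to X_h$ of $B(q)$ is bounded uniformly in $q\in\cU$ and $h\ge0$. The critical point $Y_h(q)=G_h(q)\ell(q)$ is uniformly bounded and of class $C^2$ in $q$, and its first two components are $S_h(q)$. Therefore
\begin{equation}\label{eq:split}
j_h(q)=\alpha\|q''\|^2+k_h(q),\qquad k_h(q)=L(q,Y_h(q)).
\end{equation}
Since $L_Y(q,Y_h(q))$ vanishes on $X_h$, we have $Y_h'(q)\psi=-G_h(q)L_{Yq}\psi$, and the chain rule gives
\begin{equation}\label{eq:der}
k_h'(q)v=L_qv,\qquad k_h''(q)(v,\psi)=L_{qq}(v,\psi)-\langle L_{Yq}v,\,G_h(q)L_{Yq}\psi\rangle,
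\end{equation}
with the derivatives of $L$ taken at $(q,Y_h(q))$. In particular, $|j_h''(q)(v,v)|\le c\|v\|_2^2$.

\section{A priori error estimates}\label{sec:estimates}

Throughout this section, $\oq$ is a local solution of \eqref{eq:min}, and $\oY=Y_0(\oq)$ collects its state and adjoint state. We make three assumptions.

\begin{assumption}[{\cite[Assumption 2.8]{FPV}}]\label{as:obstacle}
$\max_{\overline I}\oq<1-\varepsilon$.
\end{assumption}

\begin{assumption}[{\cite[Assumption 2.9]{FPV}}]\label{as:positive}
$j''(\oq)(v,v)>0$ for every nonzero $v\in H^3(I)\cap H^1_0(I)$.\footnote{This is how we read the set of variations $\delta Q$ of \cite{FPV}. Since $\Qad$ is bounded, the literal definition given there would yield $\delta Q=\{0\}$.}
\end{assumption}

\begin{assumption}\label{as:regular}
The state and the adjoint state at $\oq$ belong to $[H^3(\Omega_0)]^2\times H^2(\Omega_0)$.
\end{assumption}

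By Assumption~\ref{as:obstacle}, only the norm bound can be active at $\oq$. Hence there is a multiplier $\lambda\ge0$, equal to zero if $\|\oq\|_3<C$, such that
\begin{equation}\label{eq:kkt}
j'(\oq)v=-2\lambda(\oq,v)_3\qquad\forall v\in H^3(I)\cap H^1_0(I).
\end{equation}
By Assumption~\ref{as:regular}, the components of $\cD\oY$ lie in $H^2(\Omega_0)\subset L^\infty(\Omega_0)$, and the Lagrange interpolant $\Pi_h\oY\in X_h$ satisfies
\begin{equation}\label{eq:interp}
\|\oY-\Pi_h\oY\|_X\le ch^2,\qquad\|\cD(\oY-\Pi_h\oY)\|_{L^\infty(\Omega_0)}\le c.
\end{equation}

\subsection{State discretization}

The following lemma contains the only Galerkin estimate that we need.

\begin{lemma}\label{lm:cea}
For $q\in\cU$, $\phi\in X'$ and $W\in X$,
\begin{equation}\label{eq:cea}
\|G_h(q)\phi-W\|_X\le c\big(\|\phi-B(q)W\|_{X'}+\dist(W,X_h)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:Y}
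\|Y_h(q)-\oY\|_X\le c\big(\|q-\oq\|_{C^1}+h^2\big).
\end{equation}
\end{lemma}

\begin{proof}
For every $W_h\in X_h$ we have $G_h(q)\phi-W_h=G_h(q)(\phi-B(q)W_h)$, which gives \eqref{eq:cea}. For \eqref{eq:Y}, take $\phi=\ell(q)$ and $W=\oY$, so that $\phi-B(q)W=L_Y(\oq,\oY)-L_Y(q,\oY)$, and use \eqref{eq:interp}.
\end{proof}

We also record a bound for the gradient. Let $Y\in X$ and $\zeta=|\cD(Y-\oY)|$. Pass first from $(\oq,\oY)$ to $(q,\oY)$ and then to $(q,Y)$. Since $\cD\oY$ is bounded, Remark~\ref{rm:structure} gives
\begin{equation}\label{eq:grad}
|L_q(q,Y)v-L_q(\oq,\oY)v|\le c\int_{\Omega_0}\big(\|q-\oq\|_{C^1}+\zeta+\zeta^2\big)\big(|v|+|v'|\big).
\end{equation}
For $q=\oq$ and $Y=Y_h(\oq)$, it follows from \eqref{eq:der} and \eqref{eq:Y} that
\begin{equation}\label{eq:consistency}
|j_h'(\oq)v-j'(\oq)v|\le ch^2\|v\|_2\qquad\forall v\in Q.
\end{equation}

\subsection{Coercivity of the discrete functional}

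\begin{lemma}\label{lm:convex}
There exist $\mu>0$ and a closed ball $\cB\subset\cU$ of $Q$, centred at $\oq$, such that for all small $h$
\[
j_h''(q)(v,v)\ge\mu\|v\|_2^2\qquad\forall q\in\cB,\ v\in Q.
\]
\end{lemma}

\begin{proof}
We first extend Assumption~\ref{as:positive} to $Q$. By density, $j''(\oq)$ is nonnegative on $Q$. If $j''(\oq)(v,v)=0$, the Cauchy--Schwarz inequality gives $j''(\oq)(v,\psi)=0$ for all $\psi\in Q$. Since $\cD\oY$ is bounded, at $(\oq,\oY)$ we have $|L_{qq}(v,\psi)|\le c\|v\|_1\|\psi\|_1$ and $\|L_{Yq}\psi\|_{X'}\le c\|\psi\|_1$. By \eqref{eq:der},
\[
2\alpha|(v'',\psi'')|=|k_0''(\oq)(v,\psi)|\le c\|v\|_1\|\psi\|_1.
\]
Thus $v^{(4)}\in H^{-1}(I)$, that is, $v\in H^3(I)$, and so $v=0$.

If the lemma were false, there would be $q_n\to\oq$ in $Q$, $h_n\to0$ and $v_n\in Q$ with $\|v_n''\|=1$ and $j''_{h_n}(q_n)(v_n,v_n)\le1/n$. We may assume that $v_n\to v$ weakly in $Q$ and strongly in $C^1$. By \eqref{eq:Y}, $Y_{h_n}(q_n)\to\oY$ in $X$, and therefore
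\[
\phi_n=L_{Yq}(q_n,Y_{h_n}(q_n))v_n\ \longrightarrow\ \phi=L_{Yq}(\oq,\oY)v\quad\text{in }X'.
\]
Apply \eqref{eq:cea} to $\phi_n$ and $W=G_0(\oq)\phi$. Since $\dist(W,X_{h_n})\to0$ by the density of smooth functions, we get $G_{h_n}(q_n)\phi_n\to W$. We can then pass to the limit in \eqref{eq:der} and, as $\|v''\|\le1$, we obtain
\[
0\ \ge\ 2\alpha+k_0''(\oq)(v,v)\ \ge\ j''(\oq)(v,v).
\]
Hence $v=0$, and the first inequality reads $0\ge2\alpha$, a contradiction.
\end{proof}

\subsection{Control discretization}

The map $v\mapsto v''$ is a bijection from $Q_\sigma$ onto the space $W_\sigma$ of continuous piecewise quadratics. Let $\Pi_\sigma$ and $\cP_\sigma$ be the Lagrange interpolation and the $L^2$ projection onto $W_\sigma$.

\begin{lemma}\label{lm:spline}
\leavevmode
\begin{enumerate}[(a)]
\item For small $\sigma$ there is $r\in\cB\cap\Qad\cap Q_\sigma$ with $\|r\|_3=\|\oq\|_3$ and $\|r-\oq\|_3\le c\sigma^2$.
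\item If $\min_i|I_i|\ge\kappa\sigma$ for a fixed $\kappa>0$, then $\|\cP_\sigma\psi\|_1\le c\|\psi\|_1$ for all $\psi\in H^1(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\oq=0$, take $r=0$. Otherwise, define $r_0\in Q_\sigma$ by $r_0''=\Pi_\sigma\oq''$. Since $\oq\in H^5(I)$ (Lemma~\ref{lm:H5}), we have $\|r_0-\oq\|_3\le c\sigma^2$. Take $r=r_0\|\oq\|_3/\|r_0\|_3$, which is admissible for small $\sigma$ by Assumption~\ref{as:obstacle}.

(b) We have $\|\Pi_\sigma\psi\|_1\le c\|\psi\|_1$ and, by an inverse estimate,
\[
\|\cP_\sigma\psi-\Pi_\sigma\psi\|_1\le c\sigma^{-1}\|\cP_\sigma(\psi-\Pi_\sigma\psi)\|\le c\|\psi\|_1.\qedhere
\]
\end{proof}

\subsection{Convergence}

The three lemmas lead directly to the error estimates.

\begin{theorem}[A priori convergence estimates]\label{th:main}
In the setting of Section~\ref{sec:problem}, let $\oq$ be a local solution of \eqref{eq:min} satisfying Assumptions~\ref{as:obstacle}--\ref{as:regular}. For all small $\sigma$ and $h$, problem \eqref{eq:minh} has a local solution $\oq_{\sigma,h}$ such that
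\begin{equation}\label{eq:main}
\|\oq-\oq_{\sigma,h}\|_{H^2(I)}+\|S(\oq)-S_h(\oq_{\sigma,h})\|_{V\times P}+|j(\oq)-j_h(\oq_{\sigma,h})|\le c(\sigma^2+h^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:H3}
\|\oq-\oq_{\sigma,h}\|_{H^3(I)}\le c(\sigma^2+h^2)
\end{equation}
in each of the following cases:
\begin{enumerate}[(i)]
\item the multiplier $\lambda$ in \eqref{eq:kkt} is positive;
\item $\|\oq\|_3<C$ and, for a fixed $\kappa>0$,
\begin{equation}\label{eq:mesh}
\min_i|I_i|\ge\kappa\sigma,\qquad\max\{\sigma,h_{\min}\}\ge\kappa h^4.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\sigma^2+h^2$, and take $r$ from Lemma~\ref{lm:spline}(a).

\emph{Step 1: estimate \eqref{eq:main} and case (i).} By \eqref{eq:kkt}, every $q\in\Qad$ satisfies
\[
j'(\oq)(q-\oq)=\lambda\big(\|q-\oq\|_3^2+\|\oq\|_3^2-\|q\|_3^2\big)\ge\lambda\|q-\oq\|_3^2,
\]
with equality for $q=r$. Let $\oq_{\sigma,h}=\oq+e$ be the minimizer of $j_h$ on the compact convex set $\cB\cap\Qad\cap Q_\sigma$; it is unique by Lemma~\ref{lm:convex}. Expand $j_h$ at $\oq$ by Taylor's formula. Using \eqref{eq:consistency} and the lower and upper bounds for $j_h''$, we find
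\begin{equation}\label{eq:taylor}
\lambda\|e\|_3^2+\frac\mu2\|e\|_2^2-ch^2\|e\|_2\le j_h(\oq+e)-j_h(\oq)\le j_h(r)-j_h(\oq)\le c(\sigma^4+h^2\sigma^2).
\end{equation}
Hence $\sqrt\lambda\,\|e\|_3+\|e\|_2\le c\rho$. For small $\rho$ the minimizer lies in the interior of $\cB$, so it is a local solution of \eqref{eq:minh}. The state estimate follows from \eqref{eq:Y}. The cost estimate then follows from \eqref{eq:Y} and \eqref{eq:split}, because $L$ is Lipschitz on bounded sets.

\emph{Step 2: case (ii).} Now $j'(\oq)=0$, so \eqref{eq:taylor} also applies to the minimizer $\widehat q$ of $j_h$ on the larger set $\cB\cap Q_\sigma$. With $\widehat Y=Y_h(\widehat q)$, we get $\|\widehat q-\oq\|_2+\|\widehat Y-\oY\|_X\le c\rho$. Thus $\widehat q$ is interior to $\cB$ and $j_h'(\widehat q)$ vanishes on $Q_\sigma$. Subtracting the two optimality conditions gives
\begin{equation}\label{eq:error}
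2\alpha(\widehat q''-\oq'',v'')=L_q(\oq,\oY)v-L_q(\widehat q,\widehat Y)v=:E(v)\qquad\forall v\in Q_\sigma.
\end{equation}

We claim that $|E(v)|\le c\rho\|v'\|$ on $Q_\sigma$. Let $\omega=|v|+|v'|$ and $\xi=|\cD(\widehat Y-\Pi_h\oY)|$, so that $\|\xi\|\le c\rho$. By the $L^\infty$ bound in \eqref{eq:interp},
\[
|\cD(\widehat Y-\oY)|^2\le2\xi^2+c\,|\cD(\oY-\Pi_h\oY)|.
\]
Insert this in \eqref{eq:grad}, and apply the Cauchy--Schwarz inequality to all terms except the one with $\xi^2$. Since $\xi^2$ is a polynomial of degree at most four on each triangle,
\[
|E(v)|\le c\rho\|v'\|+c\int_{\Omega_0}\xi^2\omega\le c\rho\|v'\|+c\sum_{K\in\mathcal T_h}\|\xi\|_{L^2(K)}^2\,\frac1{|K|}\int_K\omega.
\]
The mean value of $\omega$ on $K$ is at most $\|\omega\|_{L^\infty(I)}\le c\sigma^{-1/2}\|v'\|$. As $\omega$ depends on $x$ only, it is also at most $|K|^{-1/2}\|\omega\|_{L^2(K)}\le ch_K^{-1/2}\|v'\|$. The sum is therefore bounded by $c\rho^2\max\{\sigma,h_{\min}\}^{-1/2}\|v'\|$. By \eqref{eq:mesh} we have $\rho\le c\max\{\sigma,h_{\min}\}^{1/2}$, and the claim follows.

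By the Riesz theorem in $Q_\sigma$, there is $\Phi\in Q_\sigma$ with $\|\Phi\|_1\le c\rho$ and $E(v)=-(\Phi',v')=(\Phi,v'')$ on $Q_\sigma$. Since $v''$ ranges over $W_\sigma$, equation \eqref{eq:error} says that
\[
(\widehat q-r)''=\cP_\sigma\Big((\oq-r)''+\frac{\Phi}{2\alpha}\Big).
\]
Lemma~\ref{lm:spline} now yields $\|\widehat q-\oq\|_3\le c\rho$. Both constraints are inactive at $\oq$, so $\widehat q\in\Qad$ for small $\rho$. Hence $\widehat q=\oq_{\sigma,h}$.
\end{proof}

\begin{remark}[Scope of the $H^3$ estimate]\label{rm:scope}
The second inequality in \eqref{eq:mesh} holds for quasi-uniform triangulations, whatever $\sigma$ is. It also holds for all shape-regular ones if $\sigma\ge\kappa h^4$, for instance if $\sigma=h$. We do not know whether it can be removed. The first inequality cannot simply be dropped, by Proposition~\ref{pr:example}.

Cases (i) and (ii) leave out the borderline situation $\|\oq\|_3=C$, $\lambda=0$. There, under \eqref{eq:mesh}, Step~2 still gives $\|\widehat q-\oq\|_3\le c\rho$, but $\widehat q$ may violate the norm bound. So we obtain \eqref{eq:H3} in that situation only if $j_h'(\oq_{\sigma,h})$ vanishes on $Q_\sigma$, a property that the proof in \cite{FPV} takes for granted.
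\end{remark}

\section*{Conclusions}

Under Assumptions~\ref{as:obstacle}--\ref{as:regular}, which concern the optimal control only, the quadratic rates of \cite{FPV} for the state and the cost follow from one Galerkin estimate, one compactness argument and Taylor's formula. The curvature penalty controls only the $H^2$ norm. When the norm bound is inactive, the third derivative of the control error is recovered from the discrete optimality equation, and this is the only step that requires \eqref{eq:mesh}.

\appendix

\section{Additional regularity}\label{app:reg}

By Remark~\ref{rm:structure},
\begin{equation}\label{eq:m}
L_q(q,Y)v=\int_I(m_0v+m_1v'),\qquad
m_0=\int_0^1\partial_q\Lambda\,dy+2\beta\Big(\int_Iq-\overline V\Big),\qquad
m_1=\int_0^1\partial_{q'}\Lambda\,dy.
\end{equation}

\begin{lemma}\label{lm:H5}
Under Assumptions~\ref{as:obstacle} and \ref{as:regular}, $\oq\in H^5(I)$.
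\end{lemma}

\begin{proof}
Since $\oq\in H^3(I)\subset C^2(\overline I)$, the functions \eqref{eq:list} at $q=\oq$ belong to the algebra $H^2(\Omega_0)$, and so do the components of $\cD\oY$. Hence $\partial_{q'}\Lambda\in H^2(\Omega_0)$ at $(\oq,\oY)$. A monomial of $\partial_q\Lambda$ may contain, in addition, a first derivative of the data composed with $T_{\oq}$. This factor is of class $C^1$, so $\partial_q\Lambda\in H^1(\Omega_0)$. Thus $m_1\in H^2(I)$ and $m_0\in H^1(I)$. In the sense of distributions, \eqref{eq:kkt} reads
\[
2\alpha\,\oq^{(4)}+2\lambda\big(\oq-\oq''+\oq^{(4)}-\oq^{(6)}\big)=m_1'-m_0\in H^1(I).
\]
If $\lambda=0$, then $\oq^{(4)}\in H^1(I)$. If $\lambda>0$, then $\oq^{(6)}\in H^{-1}(I)$. In both cases $\oq\in H^5(I)$.
\end{proof}

\section{Necessity of a mesh condition}\label{app:example}

Take $\nu=1$, $\eta=0$, $\bg=\mathbf 0$, $\overline V=0$, $\bff=(e^x,0)$ and $\bg_N=-e^x\bn$. For every $q\in\Qad$ the state is $S(q)=(\mathbf 0,e^x)$, the adjoint state is zero, and $j(q)=\alpha\|q''\|^2+\beta(\int_Iq)^2$. The only local solution is $\oq=0$. Our assumptions hold, and so do all those of \cite[Theorem~2.20]{FPV}, because $S$ is constant and smooth. Let $\mathcal T_h$ be any uniform grid of squares, each cut by both diagonals.

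\begin{proposition}\label{pr:example}
Let $0<\delta<\min\{C,1-\varepsilon\}$. For these data, every such $\mathcal T_h$ and every $\sigma_0>0$, there is a partition with $\sigma\le\sigma_0$ for which all local solutions $q$ of \eqref{eq:minh} satisfy $\|q-\oq\|_3>\delta$.
\end{proposition}

\begin{proof}
Fix $\mathcal T_h$, and evaluate $m_0,m_1$ in \eqref{eq:m} at $(q,Y_h(q))$. Define $\Psi_q\in H^1_0(I)$ by $\Psi_q''=m_0-m_1'$. Then
\[
j_h'(q)v=(R_q,v'')\quad\forall v\in Q,\qquad R_q=2\alpha q''+\Psi_q.
\]
As $X_h$ is a fixed space of piecewise polynomials, $q\mapsto\Psi_q$ is continuous from $C^1$ to $W^{1,\infty}(I)$. Let $J$ denote any interval between consecutive abscissae of vertices of $\mathcal T_h$. On $\overline J$, the $m_i$ are smooth functions of $x$, $q(x)$, $q'(x)$ and the finitely many parameters $Y_h(q)$, $\int_Iq$. Hence
\begin{equation}\label{eq:third}
\Psi_q'''=\Theta_0+\Theta_1q'''\quad\text{on }J,
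\end{equation}
where $\Theta_0,\Theta_1\in C^0(\overline J)$ depend continuously on $q\in C^2(\overline I)$.

Suppose that the statement fails. Then every partition with $\sigma\le\sigma_0$ admits a local solution $q$ with $\|q\|_3\le\delta$. No constraint is active at $q$, so $R_q\perp W_\sigma$. We shall use that the ball $\{\|q\|_3\le\delta\}$ is compact in $C^2(\overline I)$.

\emph{Step 1: doubling the nodes.} Take a uniform partition with $\sigma\le\sigma_0$ that refines the intervals $J$. To the right of each of its nodes $x_i<1$, insert a node $x_i+\tau$. As $\tau\to0$, a subsequence of the corresponding local solutions converges in $C^2$ to a quartic spline $q_\sigma$ on the uniform partition, with $\|q_\sigma\|_3\le\delta$. Let $R=R_{q_\sigma}$.

Orthogonality to the quadratic bubble on $(x_i,x_i+\tau)$ forces a zero in that interval, so in the limit $R(x_i)=0$. Every discontinuous piecewise quadratic on the uniform partition is an $L^2$ limit of continuous ones on the refined partitions. Hence $R$ is orthogonal to $\mathbb P_2$ on each cell, and has at least three zeros in its interior. With $x_i$ this makes four zeros. By Rolle's theorem, each of $R'$, $R''$ and $R'''=\Psi_{q_\sigma}'''$ vanishes somewhere in each cell.

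\emph{Step 2: refining the partition.} Let $\sigma\to0$ along a sequence for which $q_\sigma\to q$ in $C^2$. By \eqref{eq:third}, $\Psi_{q_\sigma}'''$ is bounded in $L^2(J)$. Integrating from the zeros just found, we get $|R''|\le c$, $|R'|\le c\sigma$ and $|R|\le c\sigma^2$ on each cell. Thus $R_q=0$, and $2\alpha q_\sigma'''=R'-\Psi_{q_\sigma}'$ converges uniformly on $J$ to the continuous function $-\Psi_q'=2\alpha q'''$. By \eqref{eq:third} again, $\Psi_{q_\sigma}'''$ converges uniformly on $J$ to the continuous function $\Psi_q'''$. Its zeros become dense, so $\Psi_q'''=0$ on $J$. Since $R_q=0$, the function $q$ is a polynomial on each $J$.

\emph{Step 3: the contradiction.} Write $Y_h(q)=(\bu_h,p_h,\bz_h,s_h)$. By \eqref{eq:adjoint}, $\bz_h=2\bu_h$ and $s_h=0$. On $J$ the function $m_0-m_1'=\Psi_q''$ is constant. All its terms are rational in $x$, except for the contribution of the load, which is
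\[
-2e^xN(x),\qquad N(x)=\int_0^1u_{h,1}(x,y)\,dy.
\]
Since $N$ is a polynomial on each $J$ and $e^x$ is not rational, $N=0$ on $\overline I$. It follows that $a(q)(\bu_h,\bu_h)=F(q)(\bu_h)=0$, and so $\bu_h=\bz_h=\mathbf 0$. Then $0=j_h'(q)q=2\alpha\|q''\|^2+2\beta(\int_Iq)^2$, which gives $q=0$.

Let $\varphi$ be the $\mathbb P_2$ nodal basis function at the centre $(x_c,y_c)$ of a grid square $\Sigma$. Testing the discrete state equation with $(\varphi,0)$ yields $(e^x,\varphi)=(\partial_xp_h,\varphi)=0$, because $\varphi$ has zero mean on each triangle. On the other hand, $\varphi=(1-t)(1-2t)$ on the boundary of the square obtained by scaling $\Sigma$ about its centre by $t\in[0,1]$. Hence, for $n\ge0$,
\[
\int_\Sigma(x-x_c)^n\varphi=(n+2)\int_0^1(1-t)(1-2t)\,t^{n+1}dt\int_\Sigma(x-x_c)^n=-\frac{n}{(n+3)(n+4)}\int_\Sigma(x-x_c)^n.
\]
This is zero for $n=0$ and for odd $n$, and negative otherwise. Summing the Taylor series of $e^x$ at $x_c$, we get $(e^x,\varphi)<0$, a contradiction.
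\end{proof}

\end{document}
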